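# A Short Proof of Hidden Quasiconcavity for the Occupancy Information Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The occupancy information ratio (OIR) of Suttle, Koppel, and Liu divides the average cost of a policy by the entropy of its state occupancy measure, shifted by a constant. Their central theorem says that, for suitable policy parameterizations, every stationary point of this nonconvex objective is globally optimal. We prove the theorem in a few lines by mixing two occupancy measures and bounding the OIR of the mixture. The argument uses only the concavity of entropy and the definition of the gradient. It needs no concave reformulation, perspective transform, chain rule, or Jacobian. It also requires fewer assumptions and covers constrained stationary points. The same estimate gives a short proof of an $O(1/t)$ rate for projected gradient descent.

## 1 Introduction

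Policy gradient methods search locally, so their value depends on whether a policy that admits no first-order improvement can still be a poor one. For the occupancy information ratio, Suttle, Koppel, and Liu [11, Thm. 4] rule this out. Their result, called *hidden quasiconcavity*, is what turns convergence to stationarity into convergence to global optimality.¹

Their proof inverts the ratio and converts it to a concave program through a change of variables and the perspective transform. It then establishes three regularity properties of the new variables, and finally transports stationarity to the concave program with the chain rule and a second-order Taylor estimate. None of these constructions appears in the theorem's conclusion, which suggests a question:

> *Can global optimality be read directly from the values that the ratio takes on mixtures of two occupancy measures?*

We show that it can. Our contributions are the following.

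- We give a self-contained proof of hidden quasiconcavity consisting of two estimates and one limit. It dispenses with the Lipschitz Jacobian and compactness hypotheses of [11], and it applies to stationary points on the boundary of the parameter set.
- We reuse the two estimates to prove an $O(1/t)$ rate for projected gradient descent with any stepsize up to $1/L$, where $L$ is the smoothness constant. This recovers the bound of [11, Thm. 5] for $t\ge1$ whenever the stepsize prescribed there lies in that range. An example shows that some restriction on that stepsize is necessary.

Section 2 fixes notation, and Section 3 compares our argument with earlier ones. Section 4 contains the proofs.

¹ Numbering follows the preprint version of [11] in which hidden quasiconcavity is Theorem 4. In the revised version it is Theorem 5.3, again proved through the perspective transform. Our comments on the convergence rate concern only the former version.

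## 2 Problem Formulation

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,p,c)$ be a finite average-cost Markov decision process with costs $c>0$, and let $\{\pi_\theta\}_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^k$, be a family of policies. Write $\lambda_\theta$ for the steady-state distribution of state-action pairs under $\pi_\theta$. The state occupancy measure and the average cost are both linear in $\lambda_\theta$:
$$
d_\theta(s)=\sum_a\lambda_\theta(s,a),\qquad J(\theta)=\sum_{s,a}c(s,a)\lambda_\theta(s,a).
$$

**Occupancy Information Ratio.** The entropy $H(d)=-\sum_s d(s)\log d(s)$ is concave because $-x\log x$ is. Put $G(\theta)=\kappa+H(d_\theta)$, where $\kappa$ is any constant making $G$ positive on $\Theta$. The OIR problem is
$$
\min_{\theta\in\Theta}\ \rho(\theta),\qquad \rho(\theta)=\frac{J(\theta)}{G(\theta)}. \tag{1}
$$

**Stationary Points.** We call $\theta\in\Theta$ *stationary* if $\rho$ is differentiable at $\theta$ and $\langle\nabla\rho(\theta),u-\theta\rangle\ge0$ for all $u\in\Theta$. This includes the case $\nabla\rho(\theta)=0$ treated in [11]. By the definition of the gradient, a stationary point satisfies
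$$
\rho(u)-\rho(\theta)\ \ge\ -o(\|u-\theta\|)\qquad\text{as } u\to\theta\text{ in }\Theta. \tag{2}
$$

**Remark 1.** Differentiability is automatic under [11, Assumption 2], which requires $\pi_\theta$ to be continuously differentiable and the induced transition matrix $P_\theta$ to be ergodic. Indeed, $d_\theta^\top=\mathbf 1^\top(I-P_\theta+\mathbf 1\mathbf 1^\top)^{-1}$ is then continuously differentiable with positive entries, and $H$ is smooth at such vectors.

## 3 Related Work

**Hidden Convexity.** Zhang et al. [12, Thm. 4.2] prove that stationary points are globally optimal for concave utilities of the occupancy measure, assuming that the occupancy map has a Lipschitz Jacobian. The proof in [11] adapts theirs. The shortest general argument we know is that of Fatkhullin, He, and Hu [5, Prop. 1], extended to functional constraints in [6, Prop. 1]. It invokes a subdifferential chain rule and a theorem on the invertibility of the Jacobian. To apply it to (1), one must still construct the concave reformulation, check the regularity of the new variables, and choose coordinates in which the Jacobian is square. Our proof omits these steps and needs neither cited result. Other approaches study the differential of a smooth parameterization [8] or establish gradient domination for concave utilities and tabular policies [3].

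**Lifted Segments.** The path we use, the preimage of a segment of occupancy measures, comes from the convergence rate analysis of [12]. The rate proof in [11] uses its analogue in the transformed variables. Closest in spirit to our argument is that of Zheng, Pai, and Tang [13, Thm. 3.2], who exclude spurious stationary points in control problems by pulling a segment back from a convex reformulation to a $C^2$ descent curve. Deducing global optimality from behavior along arcs goes back at least to [2]. We need neither a convex reformulation nor a differentiable path.

**Fractional Programming.** It is classical that the ratio of a positive linear function to a differentiable positive concave function is pseudoconvex [1, 9]. Our inequality (4) is a derivative-free form of this fact, and the difference $J'-\rho(\theta)G'$ that appears in it is the quantity used by Dinkelbach [4]. The proof in [11] relies instead on Schaible's transformation [10]. The ingredients of our argument are therefore known. Our contribution is to observe that the lifted segment and this inequality already prove the theorem.

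## 4 Theoretical Results

We first prove hidden quasiconcavity, and then derive the convergence rate from the same estimates.

### 4.1 Hidden Quasiconcavity

The following is our only structural hypothesis. It is contained in parts 1 and 2 of [11, Assumption 3].

**Assumption 1.** The map $\theta\mapsto\lambda_\theta$ is a bijection from $\Theta$ onto a convex set $\Lambda$, and its inverse $h:\Lambda\to\Theta$ is $\ell_h$-Lipschitz.

**Theorem 1.** *Under Assumption 1, every stationary point of (1) is globally optimal.*

*Proof.* The idea is that mixing in a fraction $\alpha$ of a better occupancy measure lowers $\rho$ by an amount of order $\alpha$, while moving the parameter by only $O(\alpha)$.

Fix $\theta,\theta'\in\Theta$. Write $J,G$ for $J(\theta),G(\theta)$, and $J',G'$ for $J(\theta'),G(\theta')$. For $\alpha\in[0,1]$, let $u_\alpha=h\big((1-\alpha)\lambda_\theta+\alpha\lambda_{\theta'}\big)$. Since $h$ is Lipschitz,
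$$
\|u_\alpha-\theta\|\le\alpha\,\ell_h\|\lambda_{\theta'}-\lambda_\theta\|. \tag{3}
$$
Linearity of the cost gives $J(u_\alpha)=(1-\alpha)J+\alpha J'$, and concavity of entropy gives $G(u_\alpha)\ge(1-\alpha)G+\alpha G'$. All these quantities are positive and $J=\rho(\theta)G$, so
$$
\rho(u_\alpha)-\rho(\theta)\ \le\ \frac{(1-\alpha)J+\alpha J'}{(1-\alpha)G+\alpha G'}-\rho(\theta)
\ =\ \frac{\alpha G'}{(1-\alpha)G+\alpha G'}\,\big[\rho(\theta')-\rho(\theta)\big]. \tag{4}
$$
If $\theta$ is stationary, then (2) and (3) show that the left side of (4) is at least $-o(\alpha)$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives
$$
0\le \frac{G'}{G}\,\big[\rho(\theta')-\rho(\theta)\big].
$$
Hence $\rho(\theta)\le\rho(\theta')$ for every $\theta'\in\Theta$. $\square$

The hypotheses of [11, Thm. 4] imply those of Theorem 1, so that theorem is now proved in full. In particular, Theorem 1 can replace it in the global optimality guarantee for the actor-critic algorithm of [11], whose stochastic approximation analysis we do not revisit.

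### 4.2 Non-Asymptotic Convergence Rate

Inequalities (3) and (4) hold for every pair $\theta,\theta'$, stationary or not. We now apply them to the iteration
$$
\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\eta\nabla\rho(\theta_t)\big),\qquad\theta_0\in\Theta. \tag{5}
$$
The next conditions are also imposed in [11, Thm. 5].

**Assumption 2.** The set $\Theta$ is convex and compact, and $\rho$ has an $L$-Lipschitz gradient on $\Theta$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\theta^*$ minimize $\rho$, let $D\le\sqrt2$ be the diameter of $\Lambda$, and set*
$$
R=\ell_hD\,\frac{\kappa+\log|\mathcal S|}{\kappa+H(d_{\theta^*})}.
$$
*If $0<\eta\le1/L$, then the iterates (5) satisfy*
$$
\rho(\theta_t)-\rho(\theta^*)\le\frac{4R^2}{\eta\,(t+1)}\qquad\text{for all }t\ge1. \tag{6}
$$

*Proof.* As in [12], we compare each step with a point on the path toward $\theta^*$. We use the weights $w_t=2/(t+2)$ familiar from the Frank–Wolfe method [7].

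Let $\Delta_t=\rho(\theta_t)-\rho(\theta^*)$, and take $\theta=\theta_t$ and $\theta'=\theta^*$ in (3) and (4). The coefficient $\alpha G'/[(1-\alpha)G+\alpha G']$ runs continuously from $0$ to $1$, so we may choose $\alpha$ to make it equal $w_t$. Since $H\le\log|\mathcal S|$, this choice satisfies $\alpha\le w_t(\kappa+\log|\mathcal S|)/G'$. Therefore
$$
\|u_\alpha-\theta_t\|\le w_tR,\qquad \rho(u_\alpha)-\rho(\theta^*)\le(1-w_t)\Delta_t. \tag{7}
$$

Completing the square shows that $\theta_{t+1}$ minimizes
$$
Q(u)=\rho(\theta_t)+\langle\nabla\rho(\theta_t),u-\theta_t\rangle+\frac1{2\eta}\|u-\theta_t\|^2
$$
over $\Theta$. By Assumption 2, $\rho(u)$ differs from its linearization at $\theta_t$ by at most $\frac L2\|u-\theta_t\|^2$. As $L\le1/\eta$, it follows that
$$
\rho(\theta_{t+1})\le Q(\theta_{t+1})\le Q(u_\alpha)\le\rho(u_\alpha)+\frac1\eta\|u_\alpha-\theta_t\|^2.
$$
With (7), this gives $\Delta_{t+1}\le(1-w_t)\Delta_t+w_t^2R^2/\eta$. Multiplying by $(t+1)(t+2)$, we obtain
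$$
(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+\frac{4R^2}{\eta}.
$$
Summing over $t=0,\dots,T-1$ yields $T(T+1)\Delta_T\le4TR^2/\eta$, which is (6). $\square$

The rate in [11] is expressed through the change of variables $\zeta(\lambda)=(\lambda,1)/c^\top\lambda$. Let $D_\zeta$ be the diameter of $\zeta(\Lambda)$, and let $\ell$ be a Lipschitz constant of $h\circ\zeta^{-1}$ on that set. Define also
$$
m=\min_\Theta\rho,\qquad M=\max_\Theta\rho,\qquad L_1=\max\{L,M^2L\},\qquad K=m^2L_1.
$$
The stepsize prescribed in [11] is $\eta=1/K$. Our argument reproduces the corresponding constant.

**Corollary 1.** *Theorem 2 also holds with $R=\ell D_\zeta$. In particular, if $K\ge L$ and $\eta=1/K$, then*
$$
\rho(\theta_t)-\rho(\theta^*)\le\frac{4m^2L_1\ell^2D_\zeta^2}{t+1}\le\frac{4M^2L_1\ell^2D_\zeta^2}{t+1}\qquad\text{for all }t\ge1. \tag{8}
$$

*Proof.* Only the first inequality in (7) needs to be rechecked. In the notation of the preceding proof, direct substitution gives
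$$
\zeta(\lambda_{u_\alpha})=(1-v)\,\zeta(\lambda_{\theta_t})+v\,\zeta(\lambda_{\theta^*}),\qquad v=\frac{\alpha J'}{(1-\alpha)J+\alpha J'}.
$$
The numbers $v$ and $w_t$ are the values of the nondecreasing function $r\mapsto\alpha r/(1-\alpha+\alpha r)$ at $J'/J$ and $G'/G$, respectively. Optimality of $\theta^*$ gives $J'/J\le G'/G$, so $v\le w_t$. Thus $\|u_\alpha-\theta_t\|\le v\,\ell D_\zeta\le w_t\,\ell D_\zeta$. $\square$

In [11, Thm. 5], the final bound in (8) is asserted without the conditions $K\ge L$ and $t\ge1$. The next example shows that neither can simply be dropped.

**Example 1.** Take two states and the actions *stay* and *move*. In state 1 the actions do what their names say. In state 2 both lead to a uniformly random state. For $\theta\in\Theta=[1/4,1]$, let $\pi_\theta$ move with probability $\theta$ in state 1 and act uniformly in state 2. Every induced chain is ergodic, and
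$$
\lambda_\theta=\Big(1-\frac{3x}2,\ \frac x2,\ \frac x2,\ \frac x2\Big),\qquad x=d_\theta(2)=\frac{2\theta}{1+2\theta}\in\Big[\frac13,\frac23\Big].
$$
Thus $\theta\mapsto\lambda_\theta$ maps $\Theta$ smoothly onto a segment, with smooth inverse $\theta=x/(2-2x)$. Set $\kappa=0$ and $c\equiv\varepsilon$, so that $\rho(\theta)=\varepsilon/H(d_\theta)$. Assumptions 2–4 of [11] all hold. The unique minimizer is $\theta^*=1/2$, and $\rho'(1/4)<0<\rho'(1)$.

The derivative $\rho'$, its least Lipschitz constant $L$, and the numbers $m$ and $M$ are all proportional to $\varepsilon$. Hence $K=O(\varepsilon^3)$ as $\varepsilon\downarrow0$, and $|\rho'|/K\to\infty$ at both endpoints. For small $\varepsilon$, the iterates with $\eta=1/K$ and $\theta_0=1/4$ therefore alternate between $1/4$ and $1$ forever, and the optimality gap does not tend to zero.

For the case $t=0$, fix $\varepsilon=1$, so that $m>1$ and $K\ge L$, and shrink $\Theta$ to $[1/4,1/4+\delta]$. As $\delta\downarrow0$, the gap at $\theta_0=1/4$ is of order $\delta$, whereas the right side of (8) is $O(\delta^2)$.

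## 5 Conclusion

Hidden quasiconcavity of the OIR follows from two facts. The ratio at a mixture of occupancy measures is at most a weighted average of the two ratios, and a small change in the mixture requires only a proportionally small change in the parameter. The same facts give an $O(1/t)$ rate for projected gradient descent. The proof of Theorem 1 uses nothing about entropy beyond concavity, so it applies equally to any positive concave denominator and any nonnegative convex numerator, differentiable or not, provided the ratio satisfies (2).
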